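\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\nabla\!\cdot\!}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ve}{\mathbf e}
\newcommand{\Vh}{\mathcal V_h(K)}

\begin{document}

\title[The Euler-Discretized Onsager Loss]{Sharp Error Control and the Variational Limit of the Euler-Discretized Onsager Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational neural transport solves aggregation-diffusion equations by minimizing an Onsager residual in which the score is carried along particles by forward Euler. We determine what a small value of this discrete loss $L_h$ implies. On the torus, consider velocity fields of bounded size and divergence, with Lipschitz constant $1\le K\le h^{-1/2}$, where $h$ is the time step. For linear diffusion, the Kullback--Leibler error is at most $CK^2(L_h+h)$. No bound on second derivatives and no regularity in time is needed. In dimension $d\ge2$ the factor $K^2$ is optimal: if $K\to\infty$ and $K^2h\to0$, then $K^2L_h$ $\Gamma$-converges at every smooth field to the squared residual of the score equation. In particular, however slowly $K$ grows, every smooth positive curve of densities with the right initial value and mass can be followed with vanishing loss. This also happens for nonlinear diffusion. An update that keeps the score a gradient removes the dependence on $K$ in front of the loss.
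\end{abstract}

\maketitle

\section{Introduction}

We study particle solvers for the aggregation-diffusion equation
\begin{equation}\label{pde}
\partial_t\rho=\dv\big[\rho\nabla(H'(\rho)+V+W*\rho)\big],\qquad \rho(0,\cdot)=\rho_0,
\end{equation}
on $[0,T]\times\T$, where $\T=\R^d/\mathbb Z^d$. The internal energy $H(\rho)=\rho\log\rho-\rho$ gives linear diffusion and will be called the \emph{entropy case}. The choice $H(\rho)=\rho^m$ with $m>1$ gives porous-medium diffusion.

One family of neural methods learns a velocity field $v$, transports $\rho_0$ along it, and minimizes
\begin{equation}\label{onsager}
\int_0^T\!\!\int_{\T}\big|v+\nabla(H'(\rho)+V+W*\rho)\big|^2\rho\,dx\,dt .
\end{equation}
Objectives of this kind appear in the self-consistency method of Shen et al.\ \cite{S22,SW}, in score-based transport \cite{BV,LWX}, and in the mean field control approach of Zhou, Osher and Li \cite{ZOL1,ZOL2}. Li and Liu \cite{LL} derive \eqref{onsager} from the Onsager principle and treat general $H$ through the generalized score $q=\nabla H'(\rho)$. In the entropy case, \eqref{onsager} controls the Kullback--Leibler (KL) error, with a constant that does not involve the Lipschitz constant of $v$; see \cite{SW} and \cite[Theorem 3.5]{LL}.

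The algorithms of \cite{LL,ZOL1,ZOL2} minimize a different quantity. They advance the score along each particle by forward Euler, and insert the result in a Riemann sum for \eqref{onsager}. For a fixed smooth field this changes the loss by $O(h)$. However, the field is chosen by minimizing the discrete loss, so it may profit from the truncation error. This leads to our question: \emph{what does the discrete loss measure, uniformly over the fields available to the optimizer?}

Earlier work bears on this question from two sides.
\begin{itemize}
\item \emph{Error bounds.} The closest result is \cite[Theorem 5.2]{LL}, whose proof compares the two losses by a consistency argument. Its constants depend on bounds for $\nabla(\dv v)$, on further regularity in space and time, and, through Gr\"onwall's inequality, exponentially on $\|\nabla v\|_\infty$. The analysis in \cite{ZOL2} concerns the Ornstein--Uhlenbeck process.
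\item \emph{Failures of explicit schemes.} Onken and Ruthotto \cite{OR} observed numerically that a normalizing flow can exploit an inaccurate integrator to lower its loss. Xu and Li \cite{XL1,XL2} showed that forward Euler with the \emph{exact} score can break down through loss of regularity. Zhou \cite{Z} found instabilities of diffusion samplers caused by score errors in the tails. The effect studied here has another origin. It occurs with smooth invertible steps and densities bounded above and below, and it disappears when the exact score is used.
\end{itemize}

Our results are the following, where $L_h$ is the discrete loss and $K$ bounds $|\nabla v|$.
\begin{itemize}
\item \textbf{Error Bound from First Derivatives:} In the entropy case, the KL error is at most $CK^2(L_h+h)$, and $C$ depends on the field only through bounds on $|v|$ and $|\dv v|$ (Theorem \ref{thm:main}).
\item \textbf{Exact Variational Limit:} For $d\ge2$ and $1\ll K\ll h^{-1/2}$, the least loss needed to imitate a smooth field $\bar v$ is $K^{-2}(\mathcal I(\bar v)+o(1))$. Here $\mathcal I$ is the squared residual of the score equation (Theorem \ref{thm:gamma}). Hence a loss tolerance $\varepsilon$ guarantees convergence if and only if $K^2\varepsilon\to0$.
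\item \textbf{Nonlinear Diffusion and a Remedy:} For general $H$ and $d\ge2$, a vanishing loss forces convergence when $K$ is bounded, and allows any smooth positive curve when $K\to\infty$. With a gradient-preserving update, the squared error is at most $C(L_h+K^2h)$ (Corollary \ref{cor} and Theorem \ref{thm:general}).
\end{itemize}

We borrow three ideas. The recovery sequences use oscillations of successively higher frequency, as in convex integration \cite{DS,Nash}. The density estimate uses the test function of Lions' effective viscous flux argument \cite{Lions}. Section \ref{sec:general} uses the relative entropy method, as in \cite{LT}.

Section \ref{sec:setup} describes the scheme. Section \ref{sec:error} gives the error bound, Section \ref{sec:limit} the variational limit, and Section \ref{sec:general} the results for general $H$. The lemmas are proved in Appendix \ref{app}.

\medskip\noindent\textbf{Notation and Function Spaces.}
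We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\T)$. The $H^s$ norms are defined by the Fourier weights $(1+|k|^2)^{s/2}$, $k\in2\pi\mathbb Z^d$. The Jacobian is $(\nabla v)_{il}=\partial_lv^i$, and $|A|$ is the operator norm of a matrix. Finally, $D_{KL}(\rho\|\bar\rho)=\int\rho\log(\rho/\bar\rho)\,dx$.

\section{Discrete Variational Formulation}\label{sec:setup}

\begin{assumption}\label{ass}
The potentials $V,W$ are smooth, $\rho_0$ is a smooth positive probability density, and $H\in C^\infty(0,\infty)$ satisfies $H''>0$. Equation \eqref{pde} has a smooth positive solution $\rho^*$ on $[0,T]\times\T$.
\end{assumption}

This is assumed throughout. Put
\[
b[\rho]=\nabla V+\nabla W*\rho,\qquad D(\rho)=\rho H''(\rho),\qquad \kappa(\rho)=1+\frac{\rho H'''(\rho)}{H''(\rho)},
\]
and $q^*=\nabla H'(\rho^*)$, $v^*=-q^*-b[\rho^*]$. In the entropy case $D=1$ and $\kappa=0$.

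\subsection{The scheme}
Let $h=T/N$ and $t_j=jh$. For smooth vector fields $v=(v_0,\dots,v_{N-1})$, set
\[
X_j=\id+hv_j,\qquad A_j=h\nabla v_j,\qquad a_j=h\,\dv v_j .
\]
Fix $B\ge1$. The class $\Vh$ consists of all $v$ such that, for every $j$ and at every point,
\begin{equation}\label{class}
|v_j|\le B,\qquad |\dv v_j|\le B,\qquad |\nabla v_j|\le K .
\end{equation}
We always assume that $K\ge1$, $K^2h\le1$ and $h\le h_0$, where $h_0$ is small. Then $|A_j|\le Kh\le\sqrt h\le\frac12$, so each $X_j$ is a diffeomorphism.

A particle moves by $x_{j+1}=X_j(x_j)$ with $x_0\sim\rho_0$, and its law is $\rho_{j+1}=(X_j)_\#\rho_j$. It carries a density $\hat\rho_j$ and a score $q_j$, which we regard as functions of its position. Algorithm 1 of \cite{LL} updates them by
\begin{equation}\label{scheme}
\begin{aligned}
\hat\rho_{j+1}\circ X_j&=(1-a_j)\hat\rho_j,&\hat\rho_0&=\rho_0,\\
q_{j+1}\circ X_j&=q_j-A_j^\top q_j-D(\hat\rho_j)\nabla a_j-\kappa(\hat\rho_j)a_jq_j,\qquad&q_0&=\nabla H'(\rho_0).
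\end{aligned}
\end{equation}
The residual and the discrete loss are
\begin{equation}\label{loss}
r_j=v_j+q_j+b[\rho_j],\qquad L_h(v)=h\sum_{j=0}^{N-1}\int|r_j|^2\rho_j\,dx .
\end{equation}

\begin{remark}[Finite batches]
The training loss $L_D$ of \cite{LL} replaces $\rho_j$ in \eqref{loss} by the empirical measure of $N_p$ particles. For fixed $v$ these are independent, so the empirical force has mean square error $O(1/N_p)$. Minkowski's inequality gives $|(\mathbb EL_D)^{1/2}-L_h^{1/2}|\le CN_p^{-1/2}$, uniformly in $v$.
\end{remark}

\subsection{Reference fields}
Let $\bar v$ be a smooth vector field on $[0,T]\times\T$, and let $\bar\rho$ solve $\partial_t\bar\rho+\dv(\bar\rho\bar v)=0$ with $\bar\rho(0)=\rho_0$. The score that would make the Onsager residual of $\bar v$ vanish is $\bar q=-\bar v-b[\bar\rho]$. Its defect in the score equation is
\begin{equation}\label{F}
F=\partial_t\bar q+(\bar v\cdot\nabla)\bar q+(\nabla\bar v)^\top\bar q+D(\bar\rho)\nabla(\dv\bar v)+\kappa(\bar\rho)(\dv\bar v)\,\bar q .
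\end{equation}
The right side vanishes if $\bar q$ is replaced by $\nabla H'(\bar\rho)$, as one sees by taking the gradient of $(\partial_t+\bar v\cdot\nabla)H'(\bar\rho)=-D(\bar\rho)\dv\bar v$. In particular $F=0$ for $\bar v=v^*$.

A subscript $j$ on a function of time denotes its value at $t_j$. We write
\[
u_j=v_j-\bar v_j,\quad p_j=q_j-\bar q_j,\quad e_j=\rho_j-\bar\rho_j,\quad \delta_j=\|e_j\|_{H^{-1}},\quad \nu_j=\nabla W*e_j ,
\]
so that
\begin{equation}\label{pru}
p_j=r_j-u_j-\nu_j,\qquad \|\nu_j\|_{C^1}\le C\delta_j .
\end{equation}
The constants $C$ and $h_0$, and those implicit in $O(\cdot)$, depend only on $d$, $T$, $B$, the data in Assumption \ref{ass}, and $\bar v$. They never depend on $h$, $K$ or $v$.

Two elementary facts will be used repeatedly. First,
\begin{equation}\label{jac}
J_j:=\det(I+A_j)=1+a_j+O(K^2h^2)=1+O(h).
\end{equation}
Since $\rho_{j+1}\circ X_j=\rho_j/J_j$, it follows that
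\begin{equation}\label{bounds}
C^{-1}\le\rho_j,\hat\rho_j\le C,\qquad |\hat\rho_j-\rho_j|\le CK^2h,\qquad \|f\circ X_j\|=(1+O(h))\|f\| .
\end{equation}
Second, suppose that $X-\id$ and $Y-\id$ have Lipschitz constant at most $\frac12$. Then every convex combination of $X$ and $Y$ is a diffeomorphism with Jacobian at least $2^{-d}$. Integrating $\nabla f$ along the segment from $Y$ to $X$ gives
\begin{equation}\label{comp}
|f\circ X-f\circ Y|\le|X-Y|\,f^\sharp\quad\text{for some $f^\sharp$ with}\quad\|f^\sharp\|\le2^{d/2}\|\nabla f\| .
\end{equation}

\section{Error Analysis}\label{sec:error}

\begin{theorem}\label{thm:main}
In the entropy case, every $v\in\Vh$ satisfies
\[
\max_{0\le j\le N}D_{KL}\big(\rho_j\|\rho^*(t_j)\big)+h\sum_{j=0}^{N-1}\|v_j-v^*(t_j)\|^2\le CK^2\big(L_h(v)+h\big).
\]
\end{theorem}

\begin{remark}[Origin of the factor $K^2$]
In the entropy case, \eqref{scheme} reads
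\[
(I+A_j^\top)\,q_{j+1}\circ X_j=q_j-\nabla a_j-A_j^\top\nabla a_j-(A_j^\top)^2q_j .
\]
Without the last two terms, the update would send gradients to gradients. The term $A_j^\top\nabla a_j$ is formally of order $h^2$. However, the loss only forces $\nabla a_j$ to be about as small as the residual. Over $T/h$ steps, this term can therefore accumulate to $K$ times the residual.
\end{remark}

The proof rests on five lemmas, in each of which $v\in\Vh$. For $0\le j\le N-2$, put
\[
\epsilon_j=\|r_j\|+\|r_{j+1}\|+\sqrt h,\qquad\text{so that}\qquad h\sum_{j=0}^{N-2}\epsilon_j^2\le C(L_h+h).
\]
The first lemma takes the place of a hypothesis on second derivatives.

\begin{lemma}\label{lem:a}
For general $H$ and $j\le N-2$, we have $Kh\|q_j\|+\|\nabla a_j\|\le C\epsilon_j$.
\end{lemma}

\begin{lemma}\label{lem:e}
For any reference field, $n\le N$ and $j<N$,
\[
\delta_n\le Ch\sum_{i<n}(\|u_i\|+h),\qquad \|e_{j+1}-e_j\|_{H^{-1}}\le Ch\big(\|u_j\|+h+\|e_j\|\big).
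\]
\end{lemma}

The next lemma isolates the one term through which $K$ enters the weak form of the scheme.

\begin{lemma}\label{lem:weak}
In the entropy case, for any reference field and $j\le N-2$,
\begin{equation}\label{weak}
\frac{p_{j+1}-p_j}{h}+\nabla(\dv u_j)+(\nabla v_j)^\top r_j+F_j=R_j,
\end{equation}
where $\|R_j\|_{H^{-1}}\le C(\epsilon_j+\|u_j\|+\delta_j)$.
\end{lemma}

Set $\mathcal U_n=h\sum_{j<n}\|u_j\|^2$. A direct Gr\"onwall argument for the score would cost a factor $e^{CK}$. A cancellation in its solenoidal part avoids this.

\begin{lemma}[Velocity error]\label{lem:vel}
In the entropy case with $\bar v=v^*$, we have $\mathcal U_N\le CK^2(L_h+h)$.
\end{lemma}

\begin{lemma}[Density error]\label{lem:kl}
In the entropy case, for any reference field, define $\Theta,\Gamma\ge0$ by
\[
\Theta^2=L_h+h+\mathcal U_N,\qquad \Gamma^2=h\sum_{j<N}\|(\nabla v_j)^\top r_j+F_j\|^2 .
\]
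Then
\[
\max_{n<N}\|p_n\|_{H^{-1}}^2\le C\Theta(\Theta+\Gamma),\qquad \max_{n\le N}D_{KL}(\rho_n\|\bar\rho_n)\le C\Theta(\Theta+\Gamma)+CK^2h .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\bar v=v^*$. Then $F=0$, so $\Gamma^2\le CK^2L_h$. Lemma \ref{lem:vel} gives the velocity bound and $\Theta^2\le CK^2(L_h+h)$. Lemma \ref{lem:kl} then gives the KL bound.
\end{proof}

\section{Variational Limit of the Discrete Loss}\label{sec:limit}

\subsection{The limit functional}
In this section $N\to\infty$, and $K=K_N$ satisfies
\begin{equation}\label{regime}
K\to\infty,\qquad K^2h\to0 .
\end{equation}
For a smooth field $\bar v$, with $F$ as in \eqref{F}, define
\[
\mathcal I(\bar v)=\int_0^T\!\!\int_{\T}|F|^2\bar\rho\,dx\,dt\quad\text{if }\bar v(0)=v^*(0),\qquad \mathcal I(\bar v)=+\infty\quad\text{otherwise}.
\]
The condition at $t=0$ says that $p_0=0$. For the heat equation and a gradient field $\bar v=-\bar q$, we have $F=\partial_t\bar q-\nabla(\dv\bar q+|\bar q|^2)$. This is the score Fokker--Planck residual, which is used as a regularizer in \cite{Lai}.

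\begin{theorem}\label{thm:gamma}
Assume \eqref{regime} and let $\bar v$ be smooth.
\begin{itemize}
\item[(i)] In the entropy case, if $v^N\in\Vh$ and $h\sum_j\|v^N_j-\bar v(t_j)\|^2\to0$, then
\[
\liminf_{N\to\infty}K^2L_h(v^N)\ge\mathcal I(\bar v).
\]
\item[(ii)] Let $d\ge2$, let $H$ be general, and suppose that $\|\bar v\|_\infty,\|\dv\bar v\|_\infty<B$. For large $N$ there are $v^N\in\Vh$ with $|v^N_j-\bar v(t_j)|\le h$ and $|\rho_j-\bar\rho(t_j)|\le CK^2h$ for all $j$, such that
\[
\limsup_{N\to\infty}K^2L_h(v^N)\le\mathcal I(\bar v).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{regime} and $d\ge2$.
\begin{itemize}
\item[(a)] Consider the entropy case with $\|v^*\|_\infty,\|\dv v^*\|_\infty<B$, and let $\varepsilon_N>0$. With the convention $\sup\emptyset=0$,
\[
\sup\Big\{\max_jD_{KL}\big(\rho_j\|\rho^*(t_j)\big):\ v\in\Vh,\ L_h(v)\le\varepsilon_N\Big\}\longrightarrow0
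\]
if and only if $K^2\varepsilon_N\to0$.
\item[(b)] Let $H$ be general, and let $\bar\rho$ be any smooth curve of positive probability densities with $\bar\rho(0)=\rho_0$. For some $B$ and all large $N$ there are $v^N\in\Vh$ with $L_h(v^N)\to0$ and $\max_j\|\rho_j-\bar\rho(t_j)\|_\infty\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Sufficiency is Theorem \ref{thm:main}. Conversely, suppose that $K^2\varepsilon_N\ge c>0$ along a subsequence. Take a smooth field $w(x)$ with $\dv(\rho_0w)\not\equiv0$, and let $\bar v=v^*+stw$. For small $s>0$ the bounds by $B$ hold and $\mathcal I(\bar v)<c$. Also $\bar\rho\ne\rho^*$, because $\partial_t^2(\bar\rho-\rho^*)=-s\dv(\rho_0w)$ at $t=0$. Along the subsequence, the fields of Theorem \ref{thm:gamma}(ii) eventually have $L_h\le\varepsilon_N$, while their densities converge to $\bar\rho$.

(b) The field $\bar v=-\bar\rho^{-1}\nabla\Delta^{-1}\partial_t\bar\rho$ generates $\bar\rho$. Let $\zeta\in C_c^\infty(\R)$ with $\zeta(0)=1$, and put $\bar v^s=\bar v+\zeta(t/s)(v^*(0)-\bar v(0))$. These fields and their divergences are bounded uniformly in $s$, and $\mathcal I(\bar v^s)<\infty$. As $s\to0$ they converge to $\bar v$ in $L^1(0,T;C^2)$, so their densities converge uniformly to $\bar\rho$. Apply Theorem \ref{thm:gamma}(ii) and take a diagonal sequence.
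\end{proof}

\begin{remark}[Scope]
The curve in (b) may have increasing free energy. The restriction $d\ge2$ is necessary: for $d=1$, \eqref{class} gives $|\nabla v_j|\le B$.

Our fields satisfy \eqref{class} strictly, and for fixed $h$ the loss and the densities depend continuously on $v$ in $C^2$. Thus the corollary also holds within any $C^2$-dense class, such as $\tanh$ networks in $t$ and the features $\sin2\pi x_i,\cos2\pi x_i$ \cite{Hornik}. The frequencies used are very high. We make no claim about the size of these networks, or about whether gradient descent finds them.
\end{remark}

\begin{example}[The condition $K^2h\to0$ is needed]
Let $d\ge2$, $V=W=0$ and $\rho_0=1$, and replace \eqref{regime} by $K^2h=c\in(0,1]$. For $\lambda\in\mathbb N$, put
\[
v_j(x)=(-1)^jK\lambda^{-1}w(\lambda x),\qquad w=(2\pi)^{-1}(\sin2\pi x_2,\sin2\pi x_1,0,\dots,0).
\]
Then $v\in\Vh$ for large $\lambda$. Since $a_j=0$, we have $q_j=0$ and $L_h\le TK^2/\lambda^2$, which is as small as we wish. By scaling, $D_{KL}(\rho_j\|1)$ does not depend on $\lambda$. For $\lambda=1$, two consecutive steps give $x\mapsto x-ch(w\cdot\nabla)w+O(h^{3/2})$. As $h\to0$, the particles therefore follow the field $-\frac c2(w\cdot\nabla)w$, whose divergence is $-c\cos2\pi x_1\cos2\pi x_2\not\equiv0$. By weak lower semicontinuity, $\max_jD_{KL}(\rho_j\|1)$ stays bounded away from zero.
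\end{example}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{thm:gamma}(i)]
We may pass to a subsequence on which $K^2L_h$ tends to the lower limit $\ell$, and assume $\ell<\infty$. In Lemma \ref{lem:kl}, $\Theta\to0$ and $\Gamma$ is bounded. Hence $\max_{n<N}\|p_n\|_{H^{-1}}\to0$ and $\max_n\|\rho_n-\bar\rho_n\|_{L^1}\to0$. Since $p_0$ does not depend on $N$, it vanishes.

Test \eqref{weak} with $h\bar\rho_jF_j$ and sum over $j\le N-2$. The first term tends to zero after summation by parts. The terms containing $u_j$ and $R_j$ are $O(\Theta)$, by Lemmas \ref{lem:e} and \ref{lem:weak}. Therefore
\begin{align*}
\mathcal I(\bar v)&=-\lim h\sum_j\langle(\nabla v_j)^\top r_j,\bar\rho_jF_j\rangle\\
&\le\lim K\sqrt{L_h}\,\Big(h\sum_j\int|F_j|^2\frac{\bar\rho_j^2}{\rho_j}\,dx\Big)^{1/2}=\sqrt{\ell\,\mathcal I(\bar v)} ,
\end{align*}
where the last step uses \eqref{bounds}. Thus $\mathcal I(\bar v)\le\ell$.
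\end{proof}

\subsection{The recovery sequence}
We work on time blocks of length comparable to $1/K$. In each block, the truncation error first writes into the score a pattern of amplitude about $|F|/K$ that is not a gradient. A shear with gradient about $K$ then acts on this pattern and cancels $F$. Finally, the pattern is erased.

Fix an integer $M\ge2$. Constants $C_M$ may depend on it. Choose a smooth $2\pi$-periodic function $\phi$ of mean zero, with $|\phi|\le1$, such that the mean $\sigma$ of $\phi^2$ is at least $1-1/M$. Set
\[
m=\Big\lceil\frac1{(M-1)Kh}\Big\rceil,\qquad\eta=\frac1{Mm},\qquad n_*=(M^3+12)m,\qquad\tau=n_*h .
\]
Then $Kmh\to1/(M-1)$ and $\tau\ge1/K$. Consequently
\begin{equation}\label{param}
\eta\le(1-\tfrac1M)Kh\le\tau,\qquad h\le\tau^2,\qquad n_*\eta\le C_M,\qquad K\tau\to\frac{M^3+12}{M-1}.
\end{equation}
With a large absolute constant $C_0$, define for $0\le i<n_*$
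\[
\mu_i=6mh+\frac{\tau}{\sigma M^2}\quad\text{if }6m\le i<n_*-6m,\qquad\mu_i=\frac{C_0\tau}M\quad\text{otherwise}.
\]
Given orthonormal vectors $\ve_1,\ve_2\in\R^d$, a \emph{cell function} is a smooth function of $y\in\R^d$ that depends only on $y_1=y\cdot\ve_1$ and $y_2=y\cdot\ve_2$, and is $2\pi$-periodic in both.

\begin{lemma}[Cell problem]\label{lem:cell}
Let $c,g\in\R^d$ and $\theta\in[0,1]$. Put $f=c-\tau g$ and $\tilde f=\theta^3(f\cdot\ve_2)\ve_2$. There are vector-valued cell functions $U_i,P_i$ and scalar cell functions $\chi_i$, depending smoothly on $(c,g,\theta)$, such that $P_0=c$, $P_{n_*}=f-\tilde f$, and for $0\le i<n_*$,
\begin{equation}\label{cell}
P_{i+1}(y+U_i(y))=P_i(y)-\nabla U_i(y)^\top P_i(y)-\nabla\chi_i(y)-hg .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $U_i$ and $\chi_i$ have mean zero and vanish if $\theta=0$. Also $\dv U_i=0$, $|U_i|\le2\pi\eta$ and $|\nabla U_i|\le\eta$.
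\item[(b)] $|P_i|+|\nabla P_i|+|\nabla\chi_i|\le C_M(|c|+\tau|g|)$.
\item[(c)] $|P_i|\le\mu_i|g|+C_M(|c|+|f-\tilde f|)$.
\end{itemize}
\end{lemma}

We realize this solution by fields that satisfy
\begin{equation}\label{close}
|u_j|+|\dv u_j|\le h,\qquad|\nabla v_j|<K .
\end{equation}
Write $\|\cdot\|_j$ for the norm of $L^2(\rho_j)$.

\begin{lemma}[One block]\label{lem:block}
In the setting of Theorem \ref{thm:gamma}(ii), let $N$ be large depending on $M$. Suppose that $v_0,\dots,v_{k-1}$ satisfy \eqref{close}.
\begin{itemize}
\item[(a)] We have $|\rho_j-\bar\rho_j|\le CK^2h$ for $j\le k$, and $|r_j-p_j|\le Ch$ for $j<k$.
\item[(b)] There are $v_k,\dots,v_{k+n_*-1}$ satisfying \eqref{close} such that
\begin{align}
\|p_{k+i}\|_{k+i}&\le\mu_i\|F_k\|_k+C_M\big(\|p_k\|_k+\tau^2\big),\qquad0\le i<n_*,\label{during}\\
\|p_{k+n_*}\|_{k+n_*}&\le C_M\tau\big(\|p_k\|_k+\tau\big).\label{after}
\end{align}
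Here indices beyond $N-1$ are omitted.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(ii)]
If $\mathcal I(\bar v)=\infty$, take $v_j=\bar v_j$. Otherwise $p_0=0$. Apply Lemma \ref{lem:block} for $k=0,n_*,2n_*,\dots$. The resulting $v$ lies in $\Vh$, and satisfies the stated bounds on $v_j-\bar v_j$ and $\rho_j-\bar\rho_j$ with constants independent of $M$.

Since $\tau\to0$, induction with \eqref{after} gives $\|p_k\|_k\le C_M\tau^2$ at the start of every block. By \eqref{during} and part (a) of the lemma,
\[
K\|r_{k+i}\|_{k+i}\le K\mu_i\|F_k\|_k+C_MK\tau^2,\qquad\text{and}\qquad K\tau^2\to0 .
\]
For the middle indices, \eqref{param} gives
\[
K\mu_i\to\frac6{M-1}+\frac{M^3+12}{\sigma M^2(M-1)}\le1+\frac CM .
\]
The other indices form a fraction at most $12/M^3$ of the block, and they have $K\mu_i\le CM$. Finally, the Riemann sum $\tau\sum_k\|F_k\|_k^2$ over the blocks tends to $\mathcal I(\bar v)$. Hence
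\[
\limsup_{N\to\infty}K^2L_h\le\Big[\Big(1+\frac CM\Big)^2+\frac{C}{M}\Big]\mathcal I(\bar v).
\]
A diagonal sequence with $M\to\infty$ completes the proof.
\end{proof}

\section{Nonlinear Diffusion and a Gradient-Preserving Update}\label{sec:general}

Consider the following replacement for \eqref{scheme}, started from $\hat\rho_0=\rho_0$ and $s_0=\nabla\log\rho_0$:
\begin{equation}\label{fix}
\hat\rho_{j+1}\circ X_j=e^{-a_j}\hat\rho_j,\qquad s_{j+1}\circ X_j=(I+A_j^\top)^{-1}(s_j-\nabla a_j),\qquad q_j=D(\hat\rho_j)s_j .
\end{equation}
It uses the same derivatives of $v_j$, together with one $d\times d$ linear solve per particle and step. By the chain rule, $s_j=\nabla\log\hat\rho_j$ exactly. In the entropy case, \eqref{fix} is a recursive form of \cite[formula (13)]{ZOL1}, which is set aside there in favour of the cheaper Euler update. Part (ii) below shows what the extra cost buys.

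\begin{theorem}\label{thm:general}
Let $H$ be general and $v\in\Vh$.
\begin{itemize}
\item[(i)] For the Euler update \eqref{scheme}, $\ \max_j\|\rho_j-\rho^*(t_j)\|^2\le e^{CK}\big(L_h(v)+h\big)$.
\item[(ii)] If the loss \eqref{loss} is computed with \eqref{fix}, or with the exact score $q_j=\nabla H'(\rho_j)$, then
\[
\max_j\|\rho_j-\rho^*(t_j)\|^2\le C\big(L_h(v)+K^2h\big).
\]
\end{itemize}
\end{theorem}

By \eqref{bounds}, the squared $L^2$ error is comparable to the KL error. Both parts follow from one stability estimate.

\begin{lemma}\label{lem:rel}
Let $v\in\Vh$. Let $\hat\rho_j$ be any smooth functions satisfying \eqref{bounds}, and let $L_h$ be defined by \eqref{loss} with any smooth fields $q_j$. With $g_j=q_j-\nabla H'(\hat\rho_j)$,
\[
\max_{j\le N}\|\rho_j-\rho^*(t_j)\|^2\le C\Big(L_h+K^2h+h\sum_{j<N}\|g_j\|^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
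For (ii), take the $\hat\rho_j$ of \eqref{fix}, or $\hat\rho_j=\rho_j$. Both satisfy \eqref{bounds} by \eqref{jac}, and $g_j=0$.

For (i), let $\tilde q_j=\nabla H'(\hat\rho_j)$. Differentiating $H'(\hat\rho_{j+1})\circ X_j=H'((1-a_j)\hat\rho_j)$ gives
\[
(I+A_j^\top)\,\tilde q_{j+1}\circ X_j=\big(1-\kappa(\hat\rho_j)a_j+O(h^2)\big)\tilde q_j-\big(D(\hat\rho_j)+O(h)\big)\nabla a_j .
\]
Multiply by $(I+A_j^\top)^{-1}=I-A_j^\top+O(K^2h^2)$ and subtract from \eqref{scheme}. This yields
\[
|g_{j+1}\circ X_j|\le(1+CKh)|g_j|+CKh\big(Kh|q_j|+|\nabla a_j|\big).
\]
By Lemma \ref{lem:a}, $\|g_{j+1}\|\le(1+CKh)\|g_j\|+CKh\epsilon_j$ for $j\le N-2$. Since $g_0=0$, we obtain $\max_{j<N}\|g_j\|^2\le e^{CK}(L_h+h)$, and Lemma \ref{lem:rel} applies.
\end{proof}

\section{Conclusion and Outlook}

For linear diffusion in two or more dimensions, the quantity that certifies the Euler scheme is $K^2L_h$. For large $K$, its least value near a given smooth flow is the squared residual of the score equation. A reported loss should therefore be read together with the Lipschitz constant of the network, unless the score is kept a gradient as in \eqref{fix}.

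Several questions remain. We have not determined the optimal growth in $K$ for nonlinear diffusion, which lies between $K^2$ and $e^{CK}$. Nor have we determined the optimal power of $K^2h$ in Theorem \ref{thm:main}. Boundaries, vacuum and unbounded divergence lie outside our setting. It would also be useful to know whether training ever produces the oscillations of Section \ref{sec:limit}.

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:a}]
Put $w_j=v_j+b[\rho_j]$. Then $q_j=r_j-w_j$, with $|w_j|+|\dv w_j|\le C$ and $|\nabla w_j|\le CK$. In particular $Kh\|q_j\|\le\sqrt h\,(\|r_j\|+C)\le C\epsilon_j$. By \eqref{scheme},
\[
D(\hat\rho_j)\nabla a_j=\big[r_j-r_{j+1}\circ X_j-A_j^\top q_j-\kappa(\hat\rho_j)a_jq_j\big]+\big[w_{j+1}\circ X_j-w_j\big].
\]
The first bracket has norm at most $C\epsilon_j$. The divergence of the second is
\[
(\dv w_{j+1})\circ X_j+\operatorname{tr}\big[(\nabla w_{j+1}\circ X_j)A_j\big]-\dv w_j=O(1+K^2h)=O(1).
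\]
Pair the identity with $\nabla a_j$ and integrate the second bracket by parts. Since $|a_j|\le Bh$ and $D(\hat\rho_j)\ge1/C$, we get $\|\nabla a_j\|^2\le C\epsilon_j\|\nabla a_j\|+Ch$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:e}]
Let $Y_j$ be the flow map of $\bar v$ from $t_j$ to $t_{j+1}$. Then $|X_j-Y_j|\le h|u_j|+Ch^2$, and
\[
\langle e_{j+1},f\rangle=\langle\rho_j,f\circ X_j-f\circ Y_j\rangle+\langle e_j,f\circ Y_j\rangle .
\]
By \eqref{comp}, the first term on the right is at most $Ch(\|u_j\|+h)\|\nabla f\|$ in absolute value. Since $\|f\circ Y_j\|_{H^1}\le(1+Ch)\|f\|_{H^1}$ and $e_0=0$, the first claim follows by iteration. The second follows from $\|f\circ Y_j-f\|\le Ch\|\nabla f\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Taylor's formula and \eqref{F} give
\[
\bar q_{j+1}\circ X_j=\bar q_j+h\big[F_j+(u_j\cdot\nabla)\bar q_j-(\nabla\bar v_j)^\top\bar q_j-\nabla(\dv\bar v_j)\big]+O(h^2).
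\]
Subtracting this from \eqref{scheme}, we find
\[
\frac{p_{j+1}\circ X_j-p_j}h+\nabla(\dv u_j)+F_j=-(\nabla v_j)^\top p_j-(\nabla u_j)^\top\bar q_j-(u_j\cdot\nabla)\bar q_j+O(h).
\]
By \eqref{pru}, the right side equals $-(\nabla v_j)^\top r_j$ plus
\[
\nabla\Big[\tfrac12|u_j|^2+u_j\cdot(\nu_j-\bar q_j)\Big]-\big(\nabla(\nu_j-\bar q_j)\big)^\top u_j+(\nabla\bar v_j)^\top(u_j+\nu_j)-(u_j\cdot\nabla)\bar q_j+O(h).
\]
Since $|u_j|+\|\nu_j\|_{C^1}\le C$, this expression has $H^{-1}$ norm at most $C(\|u_j\|+\delta_j+h)$.

It remains to remove the composition with $X_j$. A change of variables, \eqref{jac} and \eqref{comp} give
\[
|\langle p_{j+1}-p_{j+1}\circ X_j,\varphi\rangle|=|\langle p_{j+1}\circ X_j,\,J_j\,\varphi\circ X_j-\varphi\rangle|\le Ch\|p_{j+1}\circ X_j\|\,\|\varphi\|_{H^1}.
\]
Finally, $p_{j+1}\circ X_j=p_j-A_j^\top q_j-\nabla a_j+O(h)$. By Lemma \ref{lem:a} and \eqref{pru}, its norm is at most $C(\epsilon_j+\|u_j\|+\delta_j)$.
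\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vel}]
Here $F=0$ and $p_0=0$. Put $\mathcal E=K^2(L_h+h)$, and let $n\le N-1$. By Lemma \ref{lem:e}, $\delta_j^2\le C(\mathcal U_n+h^2)$ for $j\le n$. Let $\mathbb Q$ be the orthogonal projection of $L^2$ onto gradients. Let $\Pi$ be the projection onto gradients with frequencies $0<|k|\le h^{-1/2}$.

\smallskip\noindent\textbf{Step 1. The gradient part.}
Apply $\Pi$ to \eqref{weak} and use \eqref{pru}. This gives
\[
\Pi p_{j+1}=(1+h\Delta)\Pi p_j-h\Delta\Pi r_j+hf_j,\qquad f_j=\Pi\big(R_j-(\nabla v_j)^\top r_j+\Delta\nu_j\big),
\]
with $\|f_j\|_{H^{-1}}\le C(K\epsilon_j+\|u_j\|+\delta_j)$. Write $\Pi p_j=\alpha_j+\beta_j$, where $\alpha_0=\beta_0=0$ and
\[
\alpha_{j+1}=(1+h\Delta)\alpha_j-h\Delta\Pi r_j,\qquad\beta_{j+1}=(1+h\Delta)\beta_j+hf_j .
\]
At frequency $k$, both recursions have the form $x_{j+1}=(1-s)x_j+sy_j$ with $s=h|k|^2\in(0,1]$. Here $y_j$ is the Fourier coefficient of $\Pi r_j$ and of $-\Delta^{-1}f_j$, respectively. By convexity, $|x_{j+1}|^2\le(1-s)|x_j|^2+s|y_j|^2$, and so
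\[
|x_n|^2+s\sum_{j<n}|x_j|^2\le s\sum_{j<n}|y_j|^2 .
\]
For $\alpha$, divide by $s\le1$ and sum over $k$ to get $\sum_{j<N}\|\alpha_j\|^2\le\sum_{j<N}\|r_j\|^2$. For $\beta$, summing over $k$ gives
\begin{equation}\label{beta}
\|\beta_n\|^2+h\sum_{j<n}\|\nabla\beta_j\|^2\le Ch\sum_{j<n}\|f_j\|_{H^{-1}}^2\le C(\mathcal E+\mathcal U_n).
\end{equation}
For the high frequencies, \eqref{pru} and the bound on the divergence give
\[
\|(\mathbb Q-\Pi)p_j\|\le\|r_j\|+\sqrt h\,\|\dv(u_j+\nu_j)\|\le\|r_j\|+C\sqrt h .
\]
Put $\gamma_j=\alpha_j+(\mathbb Q-\Pi)p_j$ and $z_j=p_j-\mathbb Qp_j$. We have shown that
\begin{equation}\label{split}
z_j=(r_j-\gamma_j)-u_j-(\nu_j+\beta_j),\qquad h\sum_{j<N}\|\gamma_j\|^2\le C(L_h+h).
\end{equation}

\smallskip\noindent\textbf{Step 2. The solenoidal part.}
Since $q^*$ is a gradient, $q_j=z_j+\nabla\psi_j$ with $\dv z_j=0$ and $\|\nabla\psi_j\|\le\|q_j\|$. Also $\|z_{j+1}\|\le\|q_{j+1}-\nabla\psi\|$ for every $\psi$. The choice $\psi=(\psi_j-a_j)\circ X_j^{-1}$ gives
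\[
(q_{j+1}-\nabla\psi)\circ X_j=(I-A_j^\top)z_j-(I+A_j^\top)^{-1}A_j^\top\big(A_j^\top\nabla\psi_j+\nabla a_j\big).
\]
By Lemma \ref{lem:a}, the last term has norm at most $CKh\epsilon_j$. We use \eqref{bounds}, the bound $|A_j|^2\le h$, and the inequality $(x+y)^2\le(1+h)x^2+(1+h^{-1})y^2$ to obtain
\[
\|z_{j+1}\|^2\le(1+Ch)\|z_j\|^2+Ch\,|\langle(z_j\cdot\nabla)v_j,z_j\rangle|+ChK^2\epsilon_j^2 .
\]
In the middle term, replacing $v_j$ by $u_j$ costs $Ch\|z_j\|^2$. Now substitute \eqref{split} for the last $z_j$. Since $\dv z_j=0$,
\[
\langle(z_j\cdot\nabla)u_j,u_j\rangle=0,\qquad\langle(z_j\cdot\nabla)u_j,\nu_j+\beta_j\rangle=-\langle u_j,(z_j\cdot\nabla)(\nu_j+\beta_j)\rangle .
\]
As $|u_j|\le C$ and $|\nabla u_j|\le CK$, it follows that
\[
|\langle(z_j\cdot\nabla)u_j,z_j\rangle|\le C\|z_j\|\big(K\|r_j\|+K\|\gamma_j\|+\delta_j+\|\nabla\beta_j\|\big).
\]
Therefore, for $j\le N-2$,
\[
\|z_{j+1}\|^2\le(1+Ch)\|z_j\|^2+Ch\big(K^2\epsilon_j^2+K^2\|\gamma_j\|^2+\delta_j^2+\|\nabla\beta_j\|^2\big).
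\]
With $z_0=0$, \eqref{beta} and \eqref{split}, this yields $\|z_n\|^2\le C(\mathcal E+\mathcal U_n)$.

\smallskip\noindent\textbf{Step 3. Closing the estimate.}
Solving the identity in \eqref{split} for $u_n$ gives
\[
\mathcal U_{n+1}=\mathcal U_n+h\|u_n\|^2\le(1+Ch)\,\mathcal U_n+Ch\big(\mathcal E+\|r_n\|^2+\|\gamma_n\|^2\big).
\]
The discrete Gr\"onwall inequality gives $\mathcal U_N\le C\mathcal E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
\textbf{Step 1. The score.}
By Lemmas \ref{lem:e} and \ref{lem:weak} and by \eqref{pru},
\[
\max_j\delta_j^2+h\sum_{j<N}\|p_j\|^2+h\sum_{j\le N-2}\|R_j\|_{H^{-1}}^2\le C\Theta^2 .
\]
Then \eqref{weak} gives $h^{-1}\sum_{j\le N-2}\|p_{j+1}-p_j\|_{H^{-2}}^2\le C(\Theta+\Gamma)^2$. Moreover,
\[
\big|\|p_{j+1}\|_{H^{-1}}^2-\|p_j\|_{H^{-1}}^2\big|\le\|p_{j+1}-p_j\|_{H^{-2}}\,\|p_{j+1}+p_j\| .
\]
So the sequence $\|p_j\|_{H^{-1}}^2$, $j<N$, has total variation at most $C\Theta(\Theta+\Gamma)$. Its minimum is at most $C\Theta^2$. This proves the first claim.

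\smallskip\noindent\textbf{Step 2. The entropy increment.}
Let $\mathcal D_j=D_{KL}(\rho_j\|\bar\rho_j)$. Since both densities are bounded, $\|e_j\|^2\le C\mathcal D_j$. By \eqref{jac} and the continuity equation for $\bar\rho$,
\begin{equation}\label{incr}
\begin{aligned}
\mathcal D_{j+1}-\mathcal D_j&=-\int\rho_j\big(\log J_j+\log\bar\rho_{j+1}\circ X_j-\log\bar\rho_j\big)\,dx\\
&=-h\langle e_j,\dv u_j+u_j\cdot\nabla\log\bar\rho_j\rangle+O(K^2h^2).
\end{aligned}
\end{equation}
In the second line we replaced $\rho_j$ by $e_j$, using $\int\dv(\bar\rho_ju_j)\,dx=0$. Each increment is $O(h)$, so it suffices to bound $\mathcal D_n$ for $n\le N-1$.

\smallskip\noindent\textbf{Step 3. The divergence term.}
Let $\varphi_j=\nabla\Delta^{-1}e_j$. Then $\varphi_0=0$, $\|\varphi_j\|\le C\Theta$ and $\|\varphi_j\|_{H^1}^2\le C\mathcal D_j$. By Lemma \ref{lem:e}, $\|\varphi_{j+1}-\varphi_j\|\le Ch(\|u_j\|+h+\mathcal D_j^{1/2})$. Testing \eqref{weak} with $h\varphi_j$ and summing by parts gives
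\begin{align*}
-h\sum_{j<n}\langle e_j,\dv u_j\rangle={}&h\sum_{j<n}\langle R_j-(\nabla v_j)^\top r_j-F_j,\varphi_j\rangle\\
&-\langle p_n,\varphi_n\rangle+\sum_{j<n}\langle p_{j+1},\varphi_{j+1}-\varphi_j\rangle .
\end{align*}
Estimate $R_j$ and $p_n$ in $H^{-1}$, and the other terms in $L^2$. Summing \eqref{incr} and using Step 1 and Young's inequality, we get
\[
\mathcal D_n\le\tfrac12\mathcal D_n+C\Theta(\Theta+\Gamma)+CK^2h+Ch\sum_{j<n}\mathcal D_j .
\]
Gr\"onwall's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
Let $\Psi$ be the primitive of $\phi$ with mean zero, so that $|\Psi|\le2\pi$. Put
\[
\beta=\frac{\theta\,(f\cdot\ve_2)}{\sigma M^2},\qquad\text{so that}\qquad|\beta|\le\frac{|c|+\tau|g|}{\sigma M^2}.
\]
We specify the pairs $(U_i,\chi_i)$. Each $\id+U_i$ will be a shear, so \eqref{cell} then determines the $P_i$.

\smallskip\noindent\textbf{Step 1. Writing the pattern.}
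For $\omega\in\{\sin,\cos\}$ and $\ell\in\R$, let
\[
U=\eta\theta\,\omega(y_1)\ve_2,\qquad\chi=-\ell\,\omega'(y_1)\Psi(y_2).
\]
Starting from any $P$, use the three pairs $(U,\chi)$, $(-U,0)$ and $(0,-\chi-hg\cdot U)$ in turn. The two shears preserve $y_1$ and undo each other, and $(\nabla U)^2=0$. After two steps we therefore have
\begin{align*}
&(I+\nabla U^\top)\big(P-\nabla U^\top P-\nabla\chi-hg\big)-hg\\
&\qquad=P-\nabla U^\top\nabla\chi-\nabla(\chi+hg\cdot U)-2hg .
\end{align*}
The third step removes the gradient and leaves
\[
P-\nabla U^\top\nabla\chi-3hg=P+\eta\theta\ell\,\omega'(y_1)^2\phi(y_2)\ve_1-3hg .
\]
A \emph{cycle} consists of these three steps with $\omega=\sin$, followed by the same with $\omega=\cos$. It adds $\eta\theta\ell\phi(y_2)\ve_1-6hg$ to $P$. Perform $m$ cycles with $\ell=M\beta$. Since $Mm\eta=1$, we reach
\begin{equation}\label{lam}
P=c'+\theta\beta\phi(y_2)\ve_1
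\end{equation}
with the constant vector $c'=c-6mhg$.

\smallskip\noindent\textbf{Step 2. Shearing the pattern.}
For $P$ of the form \eqref{lam}, take $U=\eta\theta\Psi(y_2)\ve_1$. Then
\[
\nabla U^\top P=\eta\theta\big[(c'\cdot\ve_1)\phi(y_2)+\theta\beta\phi(y_2)^2\big]\ve_2 .
\]
This field is the sum of its mean $\eta\theta^2\beta\sigma\ve_2=\tilde f/(M^3m)$ and the gradient of a periodic function of $y_2$. Choose $\chi$, of mean zero, to cancel that gradient. The shear preserves $y_2$, so the form \eqref{lam} persists, with $c'$ replaced by $c'-\tilde f/(M^3m)-hg$. Perform $M^3m$ such steps.

\smallskip\noindent\textbf{Step 3. Erasing the pattern.}
Perform $m$ cycles with $\ell=-M\beta$. This gives $P_{n_*}=c-\tau g-\tilde f=f-\tilde f$.

\smallskip\noindent\textbf{Step 4. Bounds.}
Property (a) and the smooth dependence on $(c,g,\theta)$ are clear from the formulas. During Step 2, with $s=(i-6m)/(M^3m)\in[0,1]$,
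\[
c'=c-ihg-s\tilde f=(1-s)c+(12s-6)mh\,g+s(f-\tilde f).
\]
Together with the bound on $\beta$, this gives (c) for the middle indices.

Between cycles in Steps 1 and 3, $P_i$ is a multiple of $\phi(y_2)\ve_1$ of amplitude at most $|\beta|$, plus a constant. That constant is $c-ihg$ in Step 1 and $f-\tilde f+(n_*-i)hg$ in Step 3. Each of the six steps of a cycle multiplies $\|P\|_\infty$ by at most $2$ and adds at most $8M|\beta|+2h|g|$. Hence $|P_i|$ is at most an absolute constant times $|c|+|f-\tilde f|+mh|g|+M|\beta|$. This gives (c) for the other indices.

Finally, (b) is explicit in Step 2 and between cycles. It survives the six steps of a cycle, because there $\|U\|_{C^2}\le C$ and $\|\chi\|_{C^2}\le C_M(|c|+\tau|g|)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
\textbf{Step 1. Consequences of \eqref{close}.}
For large $N$, \eqref{close} implies \eqref{class}. Along a particle path, $\log\hat\rho_j$ and $\log\bar\rho_j$ both have increments $-h\dv\bar v_j+O(h^2)$. Hence $|\hat\rho_j-\bar\rho_j|\le Ch$. Part (a) now follows from \eqref{bounds}, \eqref{pru} and Lemma \ref{lem:e}. Expanding $\bar q_{j+1}\circ X_j$ by Taylor's formula and using \eqref{scheme} and \eqref{F}, we also get, as long as \eqref{close} holds,
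\begin{equation}\label{peq}
\begin{aligned}
p_{j+1}\circ X_j={}&\big(I-h(\nabla u_j)^\top+O(h)\big)p_j\\
&-h\big[D(\hat\rho_j)\nabla(\dv u_j)+(\nabla u_j)^\top\bar q_j\big]-hF_j+O(h^2).
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Step 2. The fields.}
For $\xi\in\T$, put $c(\xi)=p_k(\xi)$, $g(\xi)=F_k(\xi)$ and $f=c-\tau g$. These functions are smooth. Divide $[0,1)^d$ into congruent cubes. On each cube choose orthonormal $\ve_1,\ve_2$ such that $f$ is parallel to $\ve_2$ at the center. Let $\theta\in C^\infty(\T;[0,1])$ vanish near all faces. If the cubes are small enough and $\theta=1$ outside a set of small enough measure, then
\begin{equation}\label{ff}
\|f-\tilde f\|_k\le h .
\end{equation}
On each cube, Lemma \ref{lem:cell} provides $U_i(\xi,y)$, $\chi_i(\xi,y)$ and $P_i(\xi,y)$.

Define diffeomorphisms $\Phi_j$ by $\Phi_k=\id$ and $\Phi_{j+1}\circ(\id+h\bar v_j)=\Phi_j$. Then $G_j:=\nabla\Phi_j=I+O(\tau)$ throughout the block. For $j=k+i$, regard $U_i$ and $\chi_i$ as functions of $(x,y)$ through $\xi=\Phi_j(x)\in[0,1)^d$. Set
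\[
\zeta_j=\frac{\chi_i-\bar q_j\cdot G_j^{-1}U_i}{D(\bar\rho_j)},\qquad Z_j=\nabla_y\Delta_y^{-1}\big[\zeta_j-\nabla_x\cdot(G_j^{-1}U_i)\big].
\]
The bracket has mean zero in $y$, so $Z_j$ is well defined. For a large parameter $\lambda$, define $v_j=\bar v_j+u_j$ by
\[
hu_j(x)=G_j(x)^{-1}\big(\lambda^{-1}U_i+\lambda^{-2}Z_j\big)(x,y)\Big|_{y=\lambda\Phi_j(x)} .
\]
This field is smooth on $\T$, since it vanishes when $\Phi_j(x)$ is near a face.

In the rest of the proof, $o(1)$ denotes terms that tend to zero uniformly as $\lambda\to\infty$, with $h$ and all earlier choices fixed. Since $\operatorname{tr}(G^{-1}AG)=\operatorname{tr}A$ and $\nabla_y\cdot U_i=0$, the chain rule gives
\[
h\nabla u_j=G_j^{-1}(\nabla_yU_i)G_j+o(1),\qquad h\,\dv u_j=\lambda^{-1}\zeta_j+\lambda^{-2}\nabla_x\cdot(G_j^{-1}Z_j),
\]
evaluated at $y=\lambda\Phi_j(x)$. Thus $u_j$ and $\dv u_j$ are $o(1)$. By \eqref{param},
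\[
|\nabla v_j|\le C+(1+C\tau)(1-\tfrac1M)K+o(1).
\]
So \eqref{close} holds if $N$ is large depending on $M$, and then $\lambda$ is large.

Next, $h\nabla(\dv u_j)=G_j^\top\nabla_y\zeta_j+o(1)$ and $h(\nabla u_j)^\top\bar q_j=G_j^\top\nabla_y(\bar q_j\cdot G_j^{-1}U_i)+o(1)$. Since $D(\hat\rho_j)=D(\bar\rho_j)+O(h)$, the definition of $\zeta_j$ gives
\begin{equation}\label{kick}
h\big[D(\hat\rho_j)\nabla(\dv u_j)+(\nabla u_j)^\top\bar q_j\big]=G_j^\top\nabla_y\chi_i+O\big(h|\nabla_y\chi_i|+h\eta\big)+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 3. Comparison along a particle.}
Consider the particle with $x_k=\xi$. Put $\xi_j=\Phi_j(x_j)$, $y_j=\lambda\xi_j\in\R^d$ and $S=|p_k(\xi)|+\tau$. Taylor expansion of $\Phi_{j+1}$ at $x_j+h\bar v_j(x_j)$ gives
\[
\xi_{j+1}=\xi_j+\big[G_j(I+h\nabla\bar v_j)^{-1}hu_j\big](x_j)+\lambda^{-1}o(1).
\]
Hence $\xi_j=\xi+o(1)$. Also $\xi_{j+1}=\xi_j$ unless $\xi_j\in\operatorname{supp}\theta$, so for large $\lambda$ the point $\xi_j$ never leaves the cube of $\xi$. It follows that
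\[
y_{j+1}=y_j+U_i(\xi,y_j)+O(h\eta)+o(1),\qquad G_{j+1}(x_{j+1})=G_j(x_j)+O(h)+o(1).
\]
Moreover $F_j(x_j)=g(\xi)+O(\tau)$.

Fix $\lambda$ so large that all the $o(1)$ terms are at most $h^2$, including those caused by replacing $\xi_j$ with $\xi$ in $\nabla_yU_i$ and $\nabla_y\chi_i$. Let $\pi_j=G_j(x_j)^{-\top}p_j(x_j)$. Then \eqref{peq}, \eqref{kick}, \eqref{param} and Lemma \ref{lem:cell}(b) give
\[
\big|\pi_{j+1}-(I-\nabla_yU_i^\top)\pi_j+\nabla_y\chi_i+hg\big|\le Ch|\pi_j|+C_MhS ,
\]
where the cell functions are evaluated at $(\xi,y_j)$. By Lemma \ref{lem:cell}(b) again,
\[
\big|P_{i+1}(\xi,y_{j+1})-P_{i+1}(\xi,y_j+U_i(\xi,y_j))\big|\le C_MhS .
\]
In view of \eqref{cell}, the difference $E_j=\pi_j-P_i(\xi,y_j)$ satisfies
\[
E_k=0,\qquad|E_{j+1}|\le(1+\eta+Ch)|E_j|+C_MhS .
\]
Since $n_*\eta\le C_M$ and $n_*h=\tau$, we get $|E_j|\le C_M\tau S$. As $G_j=I+O(\tau)$, this proves
\[
|p_{k+i}(x_{k+i})-P_i(\xi,y_{k+i})|\le C_M\tau\big(|p_k(\xi)|+\tau\big),\qquad0\le i\le n_* .
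\]
No derivative of $p_k$ or of $\theta$ enters $C_M$; these affect only the choice of $\lambda$.

If $\xi$ has law $\rho_k$, then $x_{k+i}$ has law $\rho_{k+i}$. Take $L^2(\rho_k)$ norms in $\xi$, and use \eqref{ff} and $h\le\tau^2$. Lemma \ref{lem:cell}(c) gives \eqref{during}, and the identity $P_{n_*}=f-\tilde f$ gives \eqref{after}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rel}]
Take $\bar v=v^*$. Let $\mathcal P(\rho)=\rho H'(\rho)-H(\rho)$, so that $\mathcal P'=D$. The relative entropy
\[
\mathcal H_j=\int\big[H(\rho_j)-H'(\rho_j^*)\rho_j+\mathcal P(\rho_j^*)\big]dx
\]
is the integrated Bregman divergence of $H$. By \eqref{bounds}, it is comparable to $\|e_j\|^2$. By \eqref{jac}, a change of variables and Taylor's formula, the increments from $j$ to $j+1$ of its three terms are, up to $O(K^2h^2)$,
\begin{gather*}
-h\int\mathcal P(\rho_j)\,\dv v_j\,dx,\qquad-h\int\rho_j\big(u_j\cdot q_j^*-D(\rho_j^*)\,\dv v_j^*\big)dx,\\
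h\int\big(\mathcal P(\rho_j^*)-\rho_j^*D(\rho_j^*)\big)\dv v_j^*\,dx .
\end{gather*}
Write $v_j=u_j+v_j^*$ in the first integral and add. The coefficient of $-h\,\dv v_j^*$ is $\mathcal P(\rho_j)-\mathcal P(\rho_j^*)-D(\rho_j^*)e_j=O(e_j^2)$. Hence
\[
\frac{\mathcal H_{j+1}-\mathcal H_j}h\le-\int\big[\mathcal P(\rho_j)\,\dv u_j+\rho_j\,u_j\cdot q_j^*\big]dx+C\mathcal H_j+CK^2h .
\]
Since $u_j$ and $\dv u_j$ are bounded, replacing $\rho_j$ by $\hat\rho_j$ in the integral costs $O(K^2h)$. After an integration by parts, the first term on the right then becomes
\begin{align*}
\int\hat\rho_j\,u_j\cdot\big(\nabla H'(\hat\rho_j)-q_j^*\big)dx&=\int\hat\rho_j\,u_j\cdot(r_j-u_j-\nu_j-g_j)\,dx\\
&\le C\big(\|r_j\|^2+\|g_j\|^2+\mathcal H_j\big),
\end{align*}
by \eqref{pru} and Young's inequality. Since $\mathcal H_0=0$, the discrete Gr\"onwall inequality proves the lemma.
\end{proof}

\end{document}
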